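# Convergence Guarantees of Gradient Descent for Learning Unitaries with $d^{2+o(1)}$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent is a common way to fit a parametrized quantum circuit to a target unitary. Kiani, Lloyd and Maity observed numerically that it succeeds on alternating sequences of two random Hamiltonians in dimension $d$ as soon as there are $d^2$ parameters, the fewest possible. In this work we prove that their exponent is the right one. With $d^2e^{O(\sqrt{\log d})}$ parameters and for any target, randomly initialized gradient descent on the Frobenius loss converges to an exact solution with high probability. The convergence is linear after $e^{O(\sqrt{\log d})}$ iterations. All gates are trained, the step size is fixed and no noise is added. We derive this from a guarantee for general layered circuits, which also shows that gradient descent compiles any $n$-qubit unitary into $4^{n+O(\sqrt n)}$ nearest-neighbour rotations.

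## 1 Introduction

### 1.1 Problem Statement

Learning a unitary $V\in\mathrm U(d)$ means finding $\theta\in\mathbb R^p$ such that $V$ equals
$$U(\theta)=e^{i\theta_pH_p}\cdots e^{i\theta_1H_1},\tag{1}$$
where the Hermitian generators $H_j$ are prescribed and repeat with period $m$. The case $m=2$ is the alternating operator sequence of quantum control and variational algorithms. The usual method runs gradient descent from a random point:
$$f(\theta)=\tfrac12\|U(\theta)-V\|_F^2,\qquad \theta_{t+1}=\theta_t-s\,\frac dp\,\nabla f(\theta_t).\tag{2}$$
The factor $d/p$ is the scaling under which $s$ can be a constant.

If $p<d^2=\dim \mathrm U(d)$, the range of (1) has measure zero, so almost no target can be learned. Kiani, Lloyd and Maity [1] drew two generators from the Gaussian unitary ensemble (GUE) and found in simulations that gradient descent reaches the target whenever $p\ge d^2$. To our knowledge, convergence has not been proved for this model with any parameter count close to $d^2$. We ask whether the number of parameters needed for training has the same exponent as the number needed for representation.

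### 1.2 Contributions

We answer this question positively. Theorem 1 proves that (2) converges to an exact solution for layered circuits, with an overparametrization bound expressed through the spectral gap of one random layer. Theorems 2 and 3 apply it to the model of [1] and to nearest-neighbour circuits. In both cases $d^{2+o(1)}$ parameters suffice. We do not prove that the transition occurs at exactly $p=d^2$.

The proof has two main parts. The first controls the tangent kernel of every segment of the circuit on a ball that contains the whole trajectory, although each gate carries only one random number. The second handles the saddle points of the loss, which occur at $d-1$ different levels. We show that the randomness of the initialization is enough to pass all these levels in $d^{o(1)}$ iterations.

### 1.3 Relation to Prior Work

**Landscapes of Quantum Circuits.** Control landscapes have no traps if the parametrization has a surjective differential everywhere [2]. Wiedmann et al. [3] turn this hypothesis into a convergence theorem for trajectories that do not escape to infinity. They leave open whether overparametrized products of exponentials can satisfy it. Larocca et al. [4] describe overparametrization through the rank of the Fisher information, and Anschuetz [5] computes asymptotic densities of local minima. These two works do not follow the iterates. Gomathi and Meiburg [6] give numerical evidence of convergence for circuits of local gates.

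**Convergence of Overparametrized Circuits.** You, Chakrabarti and Wu [7] prove convergence to a ground state with a number of parameters polynomial in $d$ and in a spectral ratio. Their circuit has an independent frozen Haar unitary between consecutive trained gates, and their loss involves one output state. Senge [8, §10.30.68] reports a smaller count for that model, using a restricted isometry over rank-two matrices and a block-by-block comparison of the rotated generators. Our Appendix A also compares generators by blocks. It has to treat all ranks together, and it has no independent Haar layers to use.

**Tools from Optimization and Learning.** A lower bound on the Jacobian and a Łojasiewicz inequality confine a gradient trajectory to a ball; see Oymak and Soltanolkotabi [9] and Buskulic, Fadili and Quéau [10]. We use this argument once the loss is below $1$. Gradient descent avoids strict saddles almost surely [11], but may need exponential time to do so [12]. Jin et al. [13] compare two trajectories to show that the region of slow escape is thin. Lemma 6 develops that idea for many unstable directions at once. Lemma 7 is a one-sided martingale counterpart of Liu's restricted isometry bound [14]. Its proof converts a mistake bound into a cover, as in [15, 16].

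**Paper organization.** Section 2 fixes the notation. Section 3 states and proves the general guarantee, and Section 4 treats the two concrete circuits. Section 5 lists remaining questions. The kernel estimate is proved in Appendix A.

## 2 Preliminaries

### 2.1 General Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Recall that $\|XY\|_*\le\|X\|_F\|Y\|_F$. Hermitian matrices form a Euclidean space with $\langle X,Y\rangle=\operatorname{tr}XY$, and $X^0$ is the traceless part of $X$. An interval is a set of consecutive indices in $\{1,\dots,p\}$.

The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $s$ and on the constant $b$ of Section 3.1. The dimension $d$ is always large enough in terms of these. We set
$$R=e^{\sqrt{\log d}},\qquad K=p/d^2.$$

### 2.2 Layered Circuits

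A layer is a group of gates with generators $H_1,\dots,H_m$, and $m$ divides $p$. Let $U_j$ be the product of the first $j$ gates, and put
$$h_j=U_{j-1}^\dagger H_jU_{j-1},\qquad W=V^\dagger U,\qquad g=\frac{W-W^\dagger}{2i}.$$
Then $\partial U/\partial\theta_j=iUh_j$. If $W$ has eigenvalues $e^{i\alpha_a}$, then
$$f=\sum_a(1-\cos\alpha_a),\qquad \|g\|_F^2=\sum_a\sin^2\alpha_a\le\min(2f,d).\tag{3}$$

### 2.3 Random Unitaries

Let $\pi_q(U)=U^{\otimes q}\otimes\bar U^{\otimes q}$, and let $\pi_q^0$ be its restriction to the orthogonal complement of the invariant vectors. The *gap of order $q$* of a randomly initialized layer is
$$\gamma_q=1-\|\mathbb E\,\pi_q^0(U_m)\|.$$
It is nonincreasing in $q$, since $\pi_q$ is a subrepresentation of $\pi_{q+1}$. If a product $Z$ of consecutive gates contains $r$ full layers, then $\mathbb E\pi_l(Z)$ is within $(1-\gamma_q)^r$ of its Haar value in operator norm for every $l\le q$.

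We use the following classical facts; see [17] for the first.

- **(F1)** If $Z$ is Haar distributed, then $\mathbb E|\operatorname{tr}Z^l|^2=\min(l,d)$ for $l\ge1$. A real function of $Z$ that is $1$-Lipschitz for $\|\cdot\|_F$ is sub-Gaussian about its mean, with variance parameter $O(1/d)$.
- **(F2)** Let $\operatorname{disc}(W)$ be the largest difference, over arcs, between the empirical spectral measure of $W$ and the uniform measure. The Erdős–Turán inequality states that $\operatorname{disc}(W)\lesssim 1/q+\sum_{l\le q}|\operatorname{tr}W^l|/(ld)$ for every $q\ge1$. Sorting matches the eigenvalues with the $d$-th roots of unity to within $O(\operatorname{disc}(W)+1/d)$.
- **(F3)** If $\chi$ is $1$-Lipschitz for arc length on the circle, then $\|\chi(W)-\chi(W')\|_F\le\frac\pi2\|W-W'\|_F$ for unitary $W,W'$. This follows by expanding both sides in the two eigenbases.

## 3 Convergence Guarantees

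### 3.1 Main Assumptions

Fix a constant $b\ge1$.

> **Assumptions on the generators**
>
> **A-1.** $\frac1m\sum_{a\le m}\|H_a^0\|_F^2=d-\frac1d$, and $\|H_a\|\le b$ for all $a$.
>
> **A-2.** $\kappa:=\frac1m\sum_{a\le m}(\operatorname{tr}H_a)^2\in[1/b,b]$.

> **Assumptions on the algorithm**
>
> **A-3.** The initial vector $\theta_0$ is uniform on $[-\sigma,\sigma]^p$ for some $\sigma\ge1$.
>
> **A-4.** $0<s\le1/(4b)$.

The equality in A-1 is a choice of units, because a common factor in the generators can be absorbed in $\theta$. Assumption A-2 lets the circuit adjust its determinant, which is necessary to reach all of $\mathrm U(d)$. The width $\sigma$ may depend on $d$.

### 3.2 Main Result

**Theorem 1.** *There are constants $C_1,C_2,C_3,d_0$, depending only on $(b,s)$, with the following property. Assume A-1 to A-4 and $d\ge d_0$. Put $q=\lceil R^{C_1}\rceil$, and suppose that $\gamma_q>0$ and*
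$$d^2\,(mR/\gamma_q)^{C_2}\le p\le e^{R}.\tag{4}$$
*Then there is $T\le R^{C_3}$ such that, for every target $V\in\mathrm U(d)$, the following holds with probability at least $1-1/R$.*

1. *For all $t\ge T$, we have $f(\theta_t)\le(1-\frac s{4b})^{t-T}$.*
2. *The iterates stay within distance $1$ of $\theta_0$ and converge to a point $\theta_\infty$ with $U(\theta_\infty)=V$.*

The proof is in Section 3.4.

### 3.3 Discussion and Consequences

**Number of parameters.** Whenever $m$ and $1/\gamma_q$ are polynomial in $q$ and $\log d$, the lower bound in (4) is $d^2e^{O(\sqrt{\log d})}$. The upper bound in (4) exceeds every power of $d$ and serves to control $\log p$.

**Convergence rate.** A loss of $\epsilon$ is reached after $d^{o(1)}+O(\log(1/\epsilon))$ exact gradient steps, whatever the target.

**Saddle points.** On the group, the loss is critical whenever all eigenvalues of $W$ are $\pm1$. Its critical values are $0,2,\dots,2d$, so a well-conditioned Jacobian does not by itself give a gradient domination inequality. We divide time into epochs. Each epoch is longer than the previous one by a constant factor and divides our bound on the loss by $R$. About $\sqrt{\log d}$ epochs are needed, which explains the factor $e^{O(\sqrt{\log d})}$.

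### 3.4 Proofs

We work in the coordinates $z=\sqrt{p/d}\,\theta$, and all derivatives in this section are taken in $z$. Put
$$y_j=\sqrt{d/p}\,h_j,\qquad J_Iv=\sum_{j\in I}v_jy_j,\qquad J=J_{\{1,\dots,p\}}.$$
Then $DW[v]=iW\,Jv$ and $\nabla f=J^\top g$. The iteration (2) becomes $z_{t+1}=G(z_t)$ with $G(z)=z-s\nabla f(z)$. Let $\mathbb B$ be the closed ball of radius $\sqrt{Kd}$ about $z_0$, which is the unit ball in $\theta$. Define
$$\Sigma X=X+(\kappa-1)\frac{\operatorname{tr}X}{d}\,\mathrm I,\qquad L=mR/\gamma_q .$$
The eigenvalues of $\Sigma$ are $1$ and $\kappa$.

Fix an integer $M$ with $(1+s)^M\ge200$, and set
$$t_0=\lceil R^2\rceil,\qquad t_{i+1}=(1+3M)t_i,\qquad T=t_{\lceil\sqrt{\log d}\rceil},\qquad\omega=T^{-12}.$$
Thus $R^2\le T\le R^{C_3}$, where $C_3$ depends only on $s$.

**Lemma 1 (Kernels of segments).** *With probability at least $1-1/d$, for every $z\in\mathbb B$ and every interval $I$,*
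$$\Big\|J_IJ_I^\top-\frac{|I|}p\Sigma\Big\|\le\eta_0:=L^CK^{-1/18}.\tag{5}$$
*The exponent $C$ does not depend on $C_1$ or $C_2$.*

This is proved in Appendix A. We call $z_0$ *regular* if (5) holds on its ball. Put $\eta=\sqrt{\eta_0}\log p$. Since $\log p\le R\le L$, a large enough $C_2$ makes $\eta$ smaller than any prescribed power of $\omega$. In particular we assume $\eta\le\omega$ and $K\ge T^4$. In Lemmas 2, 3, 5 and 6, $\mathbb B$ is the ball of a regular point.

**Lemma 2 (Second derivatives).** *Let $X,Y$ be fixed Hermitian matrices with $\|X\|\le1$. At every point of $\mathbb B$:*

1. *$\|\nabla^2f\|\le2b$. If $f\le d/2$, then $\lambda_{\min}(\nabla^2f)\ge-1-C(\eta+f/d)$.*
2. *$\|D(J^\top X)[u]\|\lesssim\|u\|$ for all $u$, and $\|D(J^\top X)[J^\top Y]\|\lesssim\|[X,Y]\|_F+\eta\|Y\|_F$.*
3. *$\|(\nabla^2f+\mathrm I)J^\top X\|\lesssim\|(W+\mathrm I)X\|_F+\eta\|X\|_F+|\operatorname{tr}X|/\sqrt d$.*

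*Proof.* Let $\mathcal S(v,u)=\sum_{l<j}v_ju_l\,y_jy_l$. Differentiating (1) gives $Dy_j[u]=i[y_j,\sum_{l<j}u_ly_l]$, and
$$D^2f[v,u]=\operatorname{Re}\operatorname{tr}W\Big(\sum_jv_ju_jy_j^2+\mathcal S(v,u)+\mathcal S(u,v)\Big),\tag{6}$$
$$\langle v,D(J^\top X)[u]\rangle=i\operatorname{tr}X\big(\mathcal S(v,u)-\mathcal S(v,u)^\dagger\big).\tag{7}$$

Split the indices into $N=\lceil\eta_0^{-1/2}\rceil$ consecutive blocks $I_a$ of length at most $2p/N$. By (5), every interval $D$ inside a block has $\|J_D\|^2\lesssim\sqrt{\eta_0}$. Bisect each block recursively, writing $D^-,D^+$ for the left and right halves of $D$. The pairs $l<j$ that share a block contribute $\sum_D(J_{D^+}v)(J_{D^-}u)$ to $\mathcal S(v,u)$. By Cauchy–Schwarz, each level of the bisection has nuclear norm $O(\sqrt{\eta_0}\|u\|\|v\|)$. So does the diagonal sum in (6). With $E_a=J_{I_a}v$, we obtain
$$\Big\|\mathcal S(v,u)-\sum_{a'<a}E_a\,J_{I_{a'}}u\Big\|_*\lesssim\eta\|u\|\|v\|.\tag{8}$$
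Cauchy–Schwarz and (5) also give
$$\Big(\sum_a\|E_a\|_F\Big)^2\le(b+N\eta_0)\|v\|^2,\qquad\Big(\sum_a\|E_a^0\|_F\Big)^2\le(1+N\eta_0)\|v\|^2.\tag{9}$$

*Claim 1.* Since $\sum_a\|E_a\|_F^2\lesssim\eta\|v\|^2$, we have
$$D^2f[v,v]=\operatorname{Re}\operatorname{tr}W\Big(\sum_aE_a^2+2\sum_{a'<a}E_aE_{a'}\Big)+O(\eta\|v\|^2).$$
The first bound in (9) yields $\|\nabla^2f\|\le2b$. Now write $\sum_aE_a=E^0+c\,\mathrm I$. The matrix in parentheses equals the same expression in the $E_a^0$, plus $2cE^0+c^2\mathrm I$. The first part contributes at least $-(1+N\eta_0)\|v\|^2$. The second contributes
$$2c\operatorname{Re}\operatorname{tr}\big((W-\mathrm I)E^0\big)+c^2(d-f)\ge-\frac{2f}{d-f}\|E^0\|_F^2,$$
where we used $\|W-\mathrm I\|_F^2=2f$ and minimized over $c$.

*Claim 2.* The first bound follows from (7)–(9). For $u=J^\top Y$, put $x_a=\sum_{a'<a}|I_{a'}|/p$. By (5), with errors in Frobenius norm,
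$$\sum_{a'<a}J_{I_{a'}}u=x_a\Sigma Y+O(\eta\|Y\|_F),\qquad\sum_{a'>a}J_{I_{a'}}u=(1-x_a)\Sigma Y+O(\eta\|Y\|_F).\tag{10}$$
Hence (7) equals $i\sum_ax_a\operatorname{tr}(E_a[\Sigma Y,X])+O(\eta\|Y\|_F\|v\|)$. We conclude by (9) and $[\Sigma Y,X]=[Y,X]$.

*Claim 3.* By (6), (8) and (10),
$$D^2f[v,J^\top X]=\sum_a\operatorname{Re}\operatorname{tr}E_a\big(x_a(\Sigma X)W+(1-x_a)W(\Sigma X)\big)+O(\eta\|X\|_F\|v\|).$$
We have $\|\Sigma X-X\|_F\lesssim|\operatorname{tr}X|/\sqrt d$ and $\|XW+X\|_F=\|WX+X\|_F$. Up to the claimed error times $\|v\|$, the sum is therefore $-\sum_a\langle E_a,X\rangle=-\langle v,J^\top X\rangle$. ∎

**Lemma 3 (One step).** *Let $z$ and $z'=G(z)$ lie in $\mathbb B$, and let $W,g$ be evaluated at $z$. Then:*

1. *$f(z')\le f(z)-\frac s{4b}\|g\|_F^2$.*
2. *$\|W(z')-We^{-is\Sigma g}\|_F\lesssim\eta\|g\|_F$.*
3. *$\|J(z')^\top X-J(z)^\top X\|\lesssim\|[X,g]\|_F+\eta\|g\|_F$ for Hermitian $X$ with $\|X\|\le1$.*

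*Proof.* Lemma 2(1) and A-4 give a decrease of at least $\frac s2\|J^\top g\|^2$. Also $JJ^\top\succeq\frac1{2b}\mathrm I$ by (5). This proves the first claim.

Let $u=J(z)^\top g$ and $r(\tau)=J(z-\tau u)^\top g-u$ for $\tau\in[0,s]$. Write $u=J(z-\tau u)^\top g-r(\tau)$ and apply Lemma 2(2) with $X=Y=g$. This gives $\|r'\|\lesssim\eta\|g\|_F+\|r\|$, so $\|r\|\lesssim\eta\|g\|_F$ by Grönwall's lemma. The same decomposition of $u$, with a general $X$ and $Y=g$, proves the third claim.

Finally, $\|J(z-\tau u)u-\Sigma g\|_F\lesssim\eta\|g\|_F$ by (5). The left side is the norm of the derivative of $\tau\mapsto W(z-\tau u)e^{i\tau\Sigma g}$, which proves the second claim. ∎

Inside $\mathbb B$ a step has length $O(\|g\|_F)=O(\sqrt d)$. Since $K\ge T^4$,
$$\|G^t(x)-z_0\|\le\tfrac12\sqrt{Kd}\quad\text{whenever }z_0\text{ is regular},\ \|x-z_0\|\le1,\ t\le T.\tag{11}$$
Let $F$ be the circle map $e^{i\alpha}\mapsto e^{i(\alpha-s\sin\alpha)}$. It sends the arc distance $\beta\in[0,\pi]$ from $-1$ to $\beta+s\sin\beta$. Moreover,
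$$We^{-is\Sigma g}=e^{i\phi}F(W),\qquad\phi=-s(\kappa-1)\operatorname{tr}g/d.\tag{12}$$

**Lemma 4 (Initial phase).** *If $C_1$ and then $C_2$ are large enough, then with probability at least $1-1/(2R)$ the point $z_0$ is regular and $f(z_{t_0})\le\omega^2d$.*

*Proof.* Write $W_t=W(z_t)$. For $l\le q$, the quantity $|\operatorname{tr}W_0^l|^2$ is the trace of $\pi_l(U(\theta_0))$ times a fixed unitary of size $d^{2l}$. By (F1) and (4), its mean is at most $l+d^{2q}(1-\gamma_q)^{p/m}\le l+1$. So $\mathbb E\operatorname{disc}(W_0)\lesssim1/q$ by (F2). Outside an event of probability $O(q^{-1/2})$, there is thus a unitary $\widetilde W_0$ whose eigenvalues are the $d$-th roots of unity and which satisfies $\|W_0-\widetilde W_0\|_F\lesssim\sqrt{d/q}$.

The spectrum of $\widetilde W_t=F^t(\widetilde W_0)$ is invariant under complex conjugation, so the phase in (12) vanishes along this orbit. The map $W\mapsto We^{-is\Sigma g}$ is $O(1)$-Lipschitz. If $z_0$ is regular, Lemma 3(2) gives, for $t\le T$,
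$$\|W_t-\widetilde W_t\|_F\le C^{t+1}(q^{-1/2}+\eta)\sqrt d.$$
After $t=O(\log(1/\omega))\le t_0$ applications of $F$, every point with $\beta\ge\omega^3$ is within $\omega^2$ of $1$. At most $2\omega^3d$ roots of unity have $\beta<\omega^3$. Hence $\|\widetilde W_t-\mathrm I\|_F^2\lesssim\omega^3d$.

Choose $C_1,C_2$ so that $C^{t+1}(q^{-1/2}+\eta)\le\omega^2$. Then $f(z_t)\le\omega^2d$, and $f$ is nonincreasing afterwards. The failure probability is $1/d+O(q^{-1/2})\le1/(2R)$. ∎

For the next two lemmas, fix a real $k\in[1,\omega^2d]$ and an integer $n\in[R^2,T]$. Call $x$ *slow* if $x,G(x),\dots,G^{3n}(x)$ lie in $\mathbb B$ and
$$f(x)\le k,\qquad f(G^{3n}(x))>k/R.$$
Put $\varepsilon=T\omega$.

**Lemma 5 (The subspace of a slow point).** *For every slow $x$ there is an orthogonal projector $Q$ such that $k/(3R)\le\operatorname{rank}Q\le k$ and*
$$\|(W(G^t(x))+\mathrm I)Q\|_F\lesssim\varepsilon\sqrt k\qquad(0\le t\le n).\tag{13}$$

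*Proof.* Let $W_t,g_t$ be evaluated at $G^t(x)$. By Lemma 3(1), some $t_*\in[2n,3n)$ has $\|g_{t_*}\|_F^2\lesssim k/n\le k/R^2$. Let $Q$ be the spectral projector of $W_{t_*}$ on the arc $\beta\le\pi/4$. Its rank is at most $k$ by (3). Off this arc we have $1-\cos\alpha\le4\sin^2\alpha$. Therefore $k/R<2\operatorname{rank}Q+4\|g_{t_*}\|_F^2$, which gives the lower bound on the rank.

Set $\rho_{t_*}=\pi/4$ and define $\rho_t$ backwards by $\rho_{t+1}=\rho_t+s\sin\rho_t$. Consider the $1$-Lipschitz functions on the circle
$$\chi_t=\min\big((\beta-\rho_t)_+,\pi/4\big).$$
The map $\beta\mapsto\beta+s\sin\beta$ is increasing and has derivative at least $1$ on $[0,\pi/2]$. Hence $\chi_t\le\chi_{t+1}\circ F$. The phase in (12) is $O(\sqrt{k/d})=O(\omega)$, and it changes $\chi_{t+1}(F(W_t))$ by $O(\omega)$ in operator norm. Together with (F3) and Lemma 3(2), this gives
$$\|\chi_t(W_t)Q\|_F\le\|\chi_{t+1}(F(W_t))Q\|_F\le\|\chi_{t+1}(W_{t+1})Q\|_F+C\omega\sqrt k.$$
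Since $\chi_{t_*}(W_{t_*})Q=0$, we get $\|\chi_t(W_t)Q\|_F\lesssim\varepsilon\sqrt k$ for $t\le t_*$. To finish, note that $|e^{i\alpha}+1|\le\beta\le\rho_t+4\chi_t$, and that $\rho_t\le(1+s/2)^{-n}\le\omega$ for $t\le n$. ∎

**Lemma 6 (Few slow points in one direction).** *Let $\bar x$ be slow. Let $P$ be the spectral projector of $W(\bar x)$ on $\{\cos\alpha\le0\}$, and put $e=J(\bar x)^\top P$. Then $1\lesssim\|e\|\lesssim\sqrt k$.*

*Let $\mathcal X$ be a set of slow points within distance $\omega$ of $\bar x$. Suppose that any two distinct points of $\mathcal X$ can be ordered as $x,\tilde x$ so that*
$$\|\tilde x-x-\lambda e\|\le\lambda\omega\quad\text{for some }\lambda\in[(1+s)^{-n},\omega].\tag{14}$$
*Then $|\mathcal X|\le24R$.*

*Proof.* We have $\operatorname{rank}P\le k$. The projector $Q$ of any slow point within $\omega$ of $\bar x$ satisfies
$$\|(\mathrm I-P)Q\|_F\le\|(W(\bar x)+\mathrm I)Q\|_F\lesssim\varepsilon\sqrt k,\quad\text{hence}\quad\operatorname{tr}PQ\ge\tfrac12\operatorname{rank}Q.\tag{15}$$
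Applied to $\bar x$ itself, this shows $P\ne0$. The bounds on $e$ then follow from (5).

Take $x,\tilde x$ as in (14), with projectors $Q,\widetilde Q$ and iterates $x_t,\tilde x_t$. We will show that the two projectors are almost orthogonal. Put $\Delta_t=\tilde x_t-x_t$ and $\mu=\sqrt\varepsilon$. Choose $\bar t\le n$ such that $(1+s)^{\bar t}\lambda\in[\mu,2\mu]$.

*Step 1: the distance grows at rate at most $1+s$.* As long as $\|\Delta_t\|\le\sqrt k$, we have $f\lesssim k\le\omega^2d$ on the segment $[x_t,\tilde x_t]$. Lemma 2(1) then gives $\|\Delta_{t+1}\|\le(1+s)(1+C\omega)\|\Delta_t\|$. Since $T\omega$ and $\mu$ are small, induction yields
$$\|\Delta_t\|\lesssim(1+s)^t\lambda\sqrt k\lesssim\mu\sqrt k\qquad(t\le\bar t).\tag{16}$$

*Step 2: the overlap grows at that same rate.* Let
$$X=\tfrac12(Q\widetilde Q+\widetilde QQ),\qquad a=J(x)^\top X.$$
Then $\|X\|\le1$, $\|X\|_F\le\sqrt k$ and $|\operatorname{tr}X|\le k$. By (13) and (16), on all the segments with $t\le\bar t$,
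$$\|(W+\mathrm I)X\|_F\lesssim\mu\sqrt k.\tag{17}$$
Since $|\sin\alpha|\le|e^{i\alpha}+1|$, the same bound holds for $\|[X,g]\|_F$. Apply Lemma 3(3) along the trajectory of $x$ and Lemma 2(2) along each segment, and then apply Lemma 2(3). On all these segments we find
$$\|J^\top X-a\|\lesssim T\mu\sqrt k,\qquad\|(\nabla^2f+\mathrm I)a\|\lesssim T\mu\sqrt k.\tag{18}$$
Consequently,
$$\langle a,\Delta_{t+1}\rangle=(1+s)\langle a,\Delta_t\rangle+O(T\mu\sqrt k\,\|\Delta_t\|).$$
At time $0$, we use (14), (5), Lemma 2(2), the bound $|\operatorname{tr}X\operatorname{tr}P|/d\le\omega^2k$, and then (15):
$$\langle a,\Delta_0\rangle/\lambda=\operatorname{tr}XP+O(\omega k)=\operatorname{tr}Q\widetilde Q+O(\varepsilon k).$$
Summing the recursion with the help of (16) gives
$$\langle a,\Delta_{\bar t}\rangle=(1+s)^{\bar t}\lambda\big(\operatorname{tr}Q\widetilde Q+O(T^2\mu k)\big).\tag{19}$$

*Step 3: slowness forbids this growth.* Let $\Phi=\operatorname{Im}\operatorname{tr}X(W+\mathrm I)$. In each of the two terms of this trace, $W+\mathrm I$ is cyclically adjacent to both $Q$ and $\widetilde Q$. So (13) gives $|\Phi(x_{\bar t})|+|\Phi(\tilde x_{\bar t})|\lesssim\varepsilon k$.

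On the other hand, $\partial_j\Phi=\operatorname{Re}\operatorname{tr}XWy_j$. By (17) and (18), $\|\nabla\Phi+a\|\lesssim T\mu\sqrt k$ on the last segment. Integrating along it gives
$$|\langle a,\Delta_{\bar t}\rangle|\lesssim\varepsilon k+T\mu^2k.$$
Compare this with (19), and recall that $\mu^2=\varepsilon=T^{-11}$. We obtain
$$\operatorname{tr}Q\widetilde Q\le CT^2\mu k\le k/R^6.$$

*Step 4: counting.* Take $\nu$ points of $\mathcal X$ with projectors $Q_1,\dots,Q_\nu$. Put $S=\sum_i\operatorname{rank}Q_i\ge\nu k/(3R)$. By (15) and Cauchy–Schwarz,
$$\frac{S^2}4\le\|P\|_F^2\,\Big\|\sum_iQ_i\Big\|_F^2\le k\Big(S+\frac{\nu^2k}{R^6}\Big)\le kS+\frac{9S^2}{R^4}.$$
Thus $S\le8k$ and $\nu\le24R$. ∎

*Proof of Theorem 1.* Put $k_i=\omega^2dR^{-i}$, so that $k_i<1$ for some $i\le\lceil\sqrt{\log d}\rceil$. We claim that whenever $k_i\ge1$,
$$\mathbb P\big(z_0\text{ is regular},\ f(z_{t_i})\le k_i,\ f(z_{t_{i+1}})>k_{i+1}\big)\le2^{-t_i}.\tag{20}$$
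Write $t=t_i$ and $\Psi=G^t$, and define slow points with $k=k_i$ and $n=Mt$. Since $t\ge R^2$ and $\log p\le R$, any fixed power of $p/\omega$ is at most $1.01^t$.

Tile the support of $z_0$ by congruent cubes with side in $[\zeta/2,\zeta]$, where $\zeta=20^{-t}$. Consider a cube containing a point $\bar z$ of the event in (20), and work in the ball of $\bar z$. By (11), the first $T$ iterates of every point of the cube lie in this ball. There the singular values of $DG$ are in $[1/2,3/2]$. Also $\|D^3f\|\lesssim p^3$, by direct differentiation of (1). By the chain rule, on the cube,
$$\|D\Psi\|\le2^t,\qquad\|(D\Psi)^{-1}\|\le2^t,\qquad D\Psi\text{ is }5^t\text{-Lipschitz}.$$

Let $e$ be the vector of Lemma 6 at $\bar x=\Psi(\bar z)$, and put $e'=D\Psi(\bar z)^{-1}e$. Then $3^{-t}\le\|e'\|\le3^t$. The image of the cube lies within $2^t\sqrt p\,\zeta\le\omega$ of $\bar x$. If $z$ and $z+\lambda e'$ are in the cube and $\lambda>0$, then $\lambda\le3^t\sqrt p\,\zeta\le\omega$ and
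$$\|\Psi(z+\lambda e')-\Psi(z)-\lambda e\|\le\lambda\,15^t\sqrt p\,\zeta\le\lambda\omega.$$
On a line parallel to $e'$, consider the points of the cube whose image is slow. By Lemma 6, any subset of them that is $(1+s)^{-n}$-separated in $\lambda$ has at most $24R$ elements. These points therefore occupy length at most $48R\,3^t200^{-t}$.

The projection of a cube of side $c$ on a hyperplane has volume at most $\sqrt p\,c^{p-1}$. By Fubini's theorem, the fraction of the cube with a slow image is at most $96R\sqrt p\,(60/200)^t\le2^{-t}$. Summing over the cubes proves (20).

By Lemma 4 and (20), with probability at least $1-1/R$ the point $z_0$ is regular and $f(z_T)<1$. We finish with the confinement argument of [9, 10]. If $f<1$, then every $\cos\alpha_a$ is positive, so $\|g\|_F^2\ge f$ by (3). As long as the iterates are in $\mathbb B$, Lemma 3(1) gives
$$f(z_{t+1})\le\Big(1-\frac s{4b}\Big)f(z_t),\qquad\|z_{t+1}-z_t\|\lesssim\sqrt{f(z_t)}.$$
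These lengths sum to $O(1)$. By (11) and induction, the iterates never leave $\mathbb B$. They form a Cauchy sequence whose limit has zero loss. ∎

## 4 Case of Alternating Sequences and Local Circuits

We now check the assumptions of Theorem 1 and bound the gap for two architectures.

### 4.1 The Two Circuits

The *alternating sequence* of [1] has $m=2$. Its generators are independent GUE matrices $A,B$ whose entries have variance $1/d$.

The *local circuit* acts on $n$ qubits on a line, so $d=2^n$. For each neighbouring pair, a layer contains the rotations generated by the 15 nontrivial two-qubit Pauli operators. It also contains one global phase, generated by $\sqrt m\,\mathrm I/d$. Thus $m=15(n-1)+1$. The order of the gates within a layer is arbitrary, and the initial angles are uniform on $[-\pi,\pi]$.

In both cases we multiply the generators by the common factor that gives the equality in A-1. This factor tends to $1$, in probability for the GUE. For the local circuit we divide the angles by the same factor.

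### 4.2 Guarantees in the Overparametrized Regime

**Theorem 2.** *Let $\delta\in(0,1)$, $b=4/\delta$ and $0<s\le1/(4b)$. There are $C,d_0$, depending only on $(\delta,s)$, such that the following holds for $d\ge d_0$. Initialize the alternating sequence as in A-3, with*
$$d^2e^{C\sqrt{\log d}}\le p\le e^R.$$
*For every $V\in\mathrm U(d)$, with probability at least $1-\delta$ over $(A,B,\theta_0)$, both conclusions of Theorem 1 hold with $T\le e^{C\sqrt{\log d}}$.*

**Theorem 3.** *Let $b=2$ and $0<s\le1/8$. There are $C,n_0$, depending only on $s$, such that the following holds for $n\ge n_0$. Let the local circuit have $4^{n+C\sqrt n}\le p\le e^R$ parameters. For every $V\in\mathrm U(2^n)$, with probability at least $1-1/R$, both conclusions of Theorem 1 hold with $T\le2^{C\sqrt n}$.*

**Remark (Optimality).** Almost every target is out of reach when $p<d^2$. The exponent $2$ in Theorem 2 and the base $4$ in Theorem 3 therefore cannot be improved by any algorithm.

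### 4.3 Proofs

We use three known results.

- **(R1)** With probability tending to one, a GUE matrix has norm at most $3$, and its spectral distribution is within $d^{-1/5}$ of the semicircle law in Kolmogorov distance [18, Chapters 5 and 8].
- **(R2)** Let $Z_1,Z_2$ be independent Haar unitaries and $1\le q\le d^{o(1)}$. Then $\|\sum_{i=1}^2(\pi_q^0(Z_i)+\pi_q^0(Z_i)^\dagger)\|\to2\sqrt3$ in probability. This is a special case of the main theorem of Magee and de la Salle [19].
- **(R3)** Let $Z$ be a Haar two-qubit gate on a uniformly chosen neighbouring pair of $n$ qubits. Then $\|\mathbb E\pi_q^0(Z)\|\le1-c/(nq^{11})$ for an absolute constant $c>0$ [20].

**Lemma (Gap of the alternating sequence).** *Let $q=d^{o(1)}$ and $\sigma\ge1/2$. With probability tending to one, the unscaled GUE generators have $\gamma_q\ge c/q^2$ for all such $\sigma$, where $c>0$ is absolute.*

*Proof.* By (R1) and the decay of the Fourier transform of the semicircle law,
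$$|\operatorname{tr}e^{iyA}|/d\lesssim1/y+yd^{-1/5}\qquad(y\ge1).$$
For an integer $\tau=d^{o(1)}$, (F2) with $\tau$ terms then gives $\operatorname{disc}(e^{i\tau A})\lesssim1/\tau$. By (F1) and (F2), a Haar unitary obeys the same bound with probability tending to one.

The eigenbasis of $A$ is Haar distributed and independent of its eigenvalues. Draw an independent Haar spectrum, match it in sorted order with the spectrum of $e^{i\tau A}$, and attach it to this eigenbasis. The result is a Haar unitary $Z_1$ with $\|Z_1-e^{i\tau A}\|\lesssim1/\tau$. Build $Z_2$ from $B$ in the same way, independently. Take $\tau$ to be a large constant multiple of $q$, so that the images under $\pi_q$ differ by at most $1/4$.

Let $x$ be a unit vector in the space of $\pi_q^0$. By (R2),
$$\sum_{i=1}^2\|\pi_q(Z_i)x-x\|^2\ge4-2\sqrt3-o(1)\ge\tfrac12.$$
So one of $e^{i\tau A}$ and $e^{i\tau B}$ moves $x$ by at least $1/4$.

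Write $\pi_q^0(e^{iyA})=e^{iy\mathbf A}$. Averaging over $y\in[-\sigma,\sigma]$ gives $M_A=\operatorname{sinc}(\sigma\mathbf A)$. We have $1-\operatorname{sinc}^2(\sigma y)\gtrsim\min(y^2,1)$ and $\operatorname{sinc}\ge-1/4$. By the spectral theorem, for every vector $v$,
$$\|e^{i\tau\mathbf A}v-v\|^2\lesssim\tau^2\big(\|v\|^2-\|M_Av\|^2\big),\qquad\|M_Av-v\|^2\le2\big(\|v\|^2-\|M_Av\|^2\big).$$
The same holds for $B$. Choose a unit $x$ with $\|M_BM_Ax\|=1-\gamma_q$. Apply these inequalities to $x$ for $A$ and to $M_Ax$ for $B$. They show that both $e^{i\tau A}$ and $e^{i\tau B}$ move $x$ by $O(\tau\sqrt{\gamma_q})$. Hence $\gamma_q\gtrsim\tau^{-2}$. ∎

*Proof of Theorem 2.* Assumption A-1 holds with probability tending to one, by (R1). The traces of $A$ and $B$ are independent standard Gaussians, so $\kappa$ converges in law to an exponential variable of mean $1$. Thus A-2 fails with probability at most $1/b+e^{-b}+o(1)\le\delta/2$. The preceding lemma, with $q=\lceil R^{C_1}\rceil$, gives $mR/\gamma_q\le R^C$. We apply Theorem 1 conditionally on $(A,B)$. ∎

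*Proof of Theorem 3.* Assumptions A-1 to A-4 hold for large $n$. Averaging $\pi_q^0$ over the angle of gate $a$ gives the orthogonal projector $M_a$ onto the vectors fixed by that gate for all angles.

Choose a unit $x_0$ with $\|M_m\cdots M_1x_0\|=1-\gamma_q$, and put $x_a=M_ax_{a-1}$. Then $\sum_a\|x_a-x_{a-1}\|^2\le2\gamma_q$, so $\|x_a-x_0\|\le\sqrt{2m\gamma_q}$. Every available rotation therefore moves $x_0$ by at most $2\sqrt{2m\gamma_q}$.

By the Cartan and Euler decompositions, every two-qubit gate is a product of 15 Pauli rotations, up to a phase. Hence (R3) implies $30\sqrt{2m\gamma_q}\ge c/(nq^{11})$. Again $mR/\gamma_q\le R^C$, and Theorem 1 applies. ∎

## 5 Conclusion and Future Work

We proved that plain gradient descent learns any unitary with $d^{2+o(1)}$ parameters and $d^{o(1)}+O(\log(1/\epsilon))$ iterations, for alternating random Hamiltonians and for local circuits. Training and representation therefore need the same number of parameters up to a subpolynomial factor. Whether $O(d^2)$ parameters suffice, or exactly $d^2$ as the experiments of [1] suggest, remains open. It would also be useful to treat gradients estimated from finitely many measurements.

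## References

[1] B. T. Kiani, S. Lloyd, R. Maity. Learning unitaries by gradient descent. arXiv:2001.11897, 2020.

[2] H. Rabitz, M. Hsieh, C. Rosenthal. Quantum optimally controlled transition landscapes. *Science* 303, 2004.

[3] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295, 2025.

[4] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. arXiv:2109.11676, 2021.

[5] E. R. Anschuetz. A unified theory of quantum neural network loss landscapes. arXiv:2408.11901, 2024.

[6] J. Gomathi, A. Meiburg. Gradient descent reliably finds depth- and gate-optimal circuits for generic unitaries. arXiv:2601.03123, 2026.

[7] X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481, 2022.

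[8] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.

[9] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

[10] N. Buskulic, J. Fadili, Y. Quéau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128, 2023.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[12] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[14] Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011.

[15] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

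[16] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields* 161, 2015.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[18] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[19] M. Magee, M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626, 2024.

[20] F. G. S. L. Brandão, A. W. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.* 346, 2016.

[21] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.

## Appendix A Uniform Control of the Kernel

This appendix proves Lemma 1. Here $h_j$ means $h_j(\theta_0)$, and $x\preccurlyeq y$ means $x\le L^Cy$. This notation absorbs powers of $m$, $1/\gamma_q$ and $\log p$. We may assume $q\ge4$ and $K\ge8$.

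Let $\mathcal F_j$ be the $\sigma$-algebra generated by the first $j$ initial angles, and put $\ell=m\lceil3+10\gamma_q^{-1}\log p\rceil\preccurlyeq1$. The second-moment operator of a Haar conjugate of $H_j$ is
$$\mathcal C_j\Lambda=\frac{\|H_j^0\|_F^2}{d^2-1}\Lambda^0+\frac{(\operatorname{tr}H_j)^2\operatorname{tr}\Lambda}{d^2}\,\mathrm I.$$
It commutes with unitary conjugation and satisfies $\|\mathcal C_j\|\preccurlyeq1/d$. Its average over a layer is $\Sigma/d$.

For $j>\ell$, the gates strictly between $j-\ell$ and $j$ contain at least $10\gamma_q^{-1}\log p$ full layers. Their moment operators of order at most $4$ are thus within $p^{-10}$ of the Haar ones. For $\mathcal F_{j-\ell}$-measurable Hermitian $\Lambda,\Lambda'$ in the Frobenius unit ball, it follows that
$$\Big|\mathbb E[\langle\Lambda,h_j\rangle\langle\Lambda',h_j\rangle\mid\mathcal F_{j-\ell}]-\langle\Lambda,\mathcal C_j\Lambda'\rangle\Big|\le p^{-2},\qquad\mathbb E[\langle\Lambda,h_j\rangle^4\mid\mathcal F_{j-\ell}]\preccurlyeq d^{-2}.\tag{21}$$
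The second bound uses (F1): the function $Z\mapsto\langle\Lambda,Z^\dagger H_jZ\rangle$ is $2b$-Lipschitz, and its Haar mean has modulus at most $\sqrt{mb/d}$.

**Lemma 7 (Low-rank bounds).** *With probability at least $1-1/(2d)$, for all intervals $I$, all $\tau\ge1$ and all Hermitian $\Lambda$ with $\|\Lambda\|_F\le1$ and rank at most $r$,*
$$\sum_{j\in I}\langle\Lambda,h_j\rangle^2\preccurlyeq r+\frac{|I|}d,\qquad\sum_{j\in I}\langle\Lambda,h_j\rangle^2\,\mathbf 1_{|\langle\Lambda,h_j\rangle|>\tau/\sqrt d}\preccurlyeq r+\frac{|I|}{d\tau^2}.\tag{22}$$

*Proof.* We may take $1\le r\le d$. Since $|\langle\Lambda,h_j\rangle|\le b\sqrt r$, both bounds follow by summing over dyadic levels once we show
$$\#\{j\in I:|\langle\Lambda,h_j\rangle|>a\}\preccurlyeq\frac r{a^2}+\frac{|I|}{d^2a^4}\qquad\text{for }a=2^i/\sqrt d\le b\sqrt r,\ i\ge0.\tag{23}$$
We may discard the indices $j\le\ell$ and treat each residue class modulo $\ell$ separately.

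Let $|\cdot|$ be the Schatten norm with exponent $1+1/\log d$. Scan the indices of the class in increasing order. Maintain a convex set of Hermitian matrices, initially the Frobenius unit ball, and let $\widehat\Lambda$ be its element of least norm $|\cdot|$. Call $j$ a *mistake* if
$$|\langle\Lambda,h_j\rangle|>a\quad\text{and}\quad|\langle\widehat\Lambda,h_j\rangle|\le a/2.$$
At a mistake, add the constraint $\pm\langle\cdot,h_j\rangle\ge a$, with the sign that keeps $\Lambda$ feasible.

The dual norm of $h_j$ is at most $3b$, so each mistake moves $\widehat\Lambda$ by at least $a/(6b)$. The inequality of Ball, Carlen and Lieb [21] reads
$$\tfrac12\big(|X+Y|^2+|X-Y|^2\big)\ge|X|^2+|Y|^2/\log d.$$
Apply it with $X\pm Y$ the new and old minimizers, whose midpoint belongs to the old set. It shows that each mistake increases $|\widehat\Lambda|^2$ by at least $a^2/(72b^2\log d)$. Since $|\widehat\Lambda|^2\le\|\Lambda\|_*^2\le r$, there are at most $n_a=\lceil72b^2r\log d/a^2\rceil$ mistakes.

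Now fix a list of at most $n_a$ indices with signs; there are at most $(2p+1)^{n_a}$ lists. The list defines the minimizer $\widehat\Lambda_j$ in force at index $j$ without reference to $\Lambda$. We take $\widehat\Lambda_j=0$ if the set is empty. This matrix is $\mathcal F_{j-\ell}$-measurable and lies in the unit ball. By (21), the event $|\langle\widehat\Lambda_j,h_j\rangle|>a/2$ has conditional probability at most some $\varrho\preccurlyeq d^{-2}a^{-4}$. The number $N$ of these events satisfies $\mathbb Ee^N\le e^{2\varrho|I|}$.

Take a union bound over the lists, intervals, classes, ranks and levels. With the required probability, $N\le2\varrho|I|+Cn_a\log p$ in all cases. Every index counted in (23) is either a mistake or one of these events for the list produced by $\Lambda$. ∎

Put $w=K^{1/3}$. For $r\le d$, let $N_r$ be the power of two in $[wrd,2wrd)$, so that $N_r\le p$. Let $\mathcal G_r$ be the set of sequences $(\Gamma_j)_{j\le p}$ that are constant on successive blocks of length $N_r$, with Hermitian values of rank at most $r$ in the Frobenius unit ball. Summing (22) over the blocks gives, for $\Gamma\in\mathcal G_r$,
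$$\frac dp\sum_j\langle\Gamma_j,h_j\rangle^2\preccurlyeq1,\qquad\frac dp\sum_j\langle\Gamma_j,h_j\rangle^2\,\mathbf 1_{|\langle\Gamma_j,h_j\rangle|>\tau/\sqrt d}\preccurlyeq\frac1w+\frac1{\tau^2}.\tag{24}$$

**Lemma 8 (Piecewise constant sequences).** *With probability at least $1-1/d$, (22) holds and, for all $r,r'\le d$, all $\Gamma\in\mathcal G_r$, $\Gamma'\in\mathcal G_{r'}$ and all intervals $I$,*
$$\frac dp\Big|\sum_{j\in I}\big(\langle\Gamma_j,h_j\rangle\langle\Gamma_j',h_j\rangle-\langle\Gamma_j,\mathcal C_j\Gamma_j'\rangle\big)\Big|\preccurlyeq w^{-1/6}.\tag{25}$$

*Proof.* Take $\tau=w^{1/6}$ and clip both factors to $[-\tau/\sqrt d,\tau/\sqrt d]$. Call their product $\xi_j$. By (24) and Cauchy–Schwarz, clipping changes the left side of (25) by $\preccurlyeq1/\tau$. For deterministic $\Gamma,\Gamma'$ and $j>\ell$, (21) gives
$$|\mathbb E[\xi_j\mid\mathcal F_{j-\ell}]-\langle\Gamma_j,\mathcal C_j\Gamma'_j\rangle|\preccurlyeq1/(d\tau).$$

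The Hermitian matrices of rank at most $r$ in the unit ball have a $p^{-2}$-net of size $p^{O(rd)}$. So $\mathcal G_r$ has a net of that precision at every index, with log-cardinality $\preccurlyeq p/w$.

Since $|\xi_j|\le\tau^2/d$, we can apply Azuma's inequality in each residue class modulo $\ell$. Take a union bound over ranks, pairs of net points and intervals. With probability at least $1-1/(2d)$, all the centered sums are
$$\preccurlyeq\frac{\tau^2}d\sqrt{p\cdot\frac pw}=\frac pd\,w^{-1/6}.$$
The net error and the first $\ell$ clipped terms add $\preccurlyeq\tau^2/p$ to (25). ∎

Write $\theta=\theta_0+\delta$ with $\|\delta\|\le1$, and put $O_j=e^{i\delta_jh_j}\cdots e^{i\delta_1h_1}$. By induction $U_j(\theta)=U_j(\theta_0)O_j$. Hence
$$\langle X,h_j(\theta)\rangle=\langle\Lambda_j,h_j\rangle,\qquad\Lambda_j=O_{j-1}XO_{j-1}^\dagger.\tag{26}$$
Call a Hermitian matrix $X$ an *$r$-atom* if $\operatorname{rank}X\le r$ and $\|X\|\le r^{-1/2}$.

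**Lemma 9 (Freezing on blocks).** *Assume (22). For every $\|\delta\|\le1$ and every $r$-atom $X$ with $r\le d$, there is $\Gamma\in\mathcal G_r$ such that*
$$\sum_j\langle\Lambda_j-\Gamma_j,h_j\rangle^2+\frac1d\sum_j\|\Lambda_j-\Gamma_j\|_F^2\preccurlyeq w^2d.$$

*Proof.* Extend $\delta_j$ and $h_j$ by zero beyond $p$. We use dyadic intervals $D$ of length at most $N_r$, with halves $D^-,D^+$. For such an interval $I$ and $j\in I$, the set $\{l\in I:l<j\}$ is the disjoint union of the $D^-$ for which $D\subset I$ and $j\in D^+$. By (22), there is $\Omega\preccurlyeq wr$ such that
$$\sum_{j\in D}\langle Y,h_j\rangle^2\le\Omega\|Y\|_F^2\quad\text{for all Hermitian }Y\text{ of rank at most }2r.\tag{27}$$

Let $O_I$ be the ordered product of the $e^{i\delta_jh_j}$ over $I$, and let $\delta_I$ be the restriction of $\delta$ to $I$. Let $c$ be the least constant such that
$$\|(O_I-\mathrm I)\Pi\|_F\le c\|\delta_I\|$$
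for all these intervals and all $d\times r$ isometries $\Pi$. It is finite. We first show that $c^2\preccurlyeq wr$.

Fix $I$ and $\Pi$, and put $\Pi_j=O_{\{l\in I:l<j\}}\Pi$. Telescoping gives
$$\tfrac12\|(O_I-\mathrm I)\Pi\|_F^2=-\operatorname{Re}\sum_{j\in I}\operatorname{tr}\Pi^\dagger(e^{i\delta_jh_j}-\mathrm I)\Pi_j,$$
$$\Pi_j=\Pi+\sum_{D\subset I:\,j\in D^+}(O_{D^-}-\mathrm I)\Pi_{\min D}.$$
Replacing $e^{i\delta_jh_j}-\mathrm I$ by $i\delta_jh_j$ costs at most $\frac12rb^2\|\delta_I\|^2$. After this replacement, the term $\Pi$ of $\Pi_j$ contributes a purely imaginary trace.

For each $D$, apply (27) to the Hermitian part of $i(O_{D^-}-\mathrm I)\Pi_{\min D}\Pi^\dagger$. It shows that the term of $D$ contributes at most $\sqrt\Omega\,\|\delta_{D^+}\|\,c\|\delta_{D^-}\|$. Summing level by level yields
$$c^2\le rb^2+c\sqrt\Omega\log_2p,$$
so $c^2\preccurlyeq wr$.

Let $\Delta_D$ be the increment of $\Lambda_j$ across $D$. It has rank at most $2r$, and
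$$\|\Delta_D\|_F^2\le4c^2\|\delta_D\|^2/r\preccurlyeq w\|\delta_D\|^2.$$
Define $\Gamma_j$ as the value of $\Lambda$ at the start of the block of length $N_r$ that contains $j$. Then $\Lambda_j-\Gamma_j=\sum_{D:\,j\in D^+}\Delta_{D^-}$, a sum of at most $\log_2p$ terms. By Cauchy–Schwarz and (27), the quantity in the statement is
$$\preccurlyeq(\Omega+N_r/d)\sum_D\|\Delta_{D^-}\|_F^2\preccurlyeq w^2r\|\delta\|^2\le w^2d.\qquad∎$$

*Proof of Lemma 1.* Work on the event of Lemma 8. Let $X,X'$ be atoms, with sequences $\Lambda,\Lambda'$ as in (26) and $\Gamma,\Gamma'$ as in Lemma 9. By Lemma 9, (24) and Cauchy–Schwarz, replacing $\Gamma,\Gamma'$ by $\Lambda,\Lambda'$ in (25) costs $\preccurlyeq w/\sqrt K=K^{-1/6}$.

By conjugation invariance, $\langle\Lambda_j,\mathcal C_j\Lambda_j'\rangle=\langle X,\mathcal C_jX'\rangle$. Averaging over layers gives $\|\sum_{j\in I}\mathcal C_j-|I|\Sigma/d\|\preccurlyeq1/d$. Therefore, at $\theta$,
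$$\Big|\Big\langle X,\Big(J_IJ_I^\top-\frac{|I|}p\Sigma\Big)X'\Big\rangle\Big|\preccurlyeq K^{-1/18}.$$

Finally, take any Hermitian matrix in the Frobenius unit ball and sort its eigenvalues by decreasing modulus. For $r=1,2,4,\dots$, those with positions in $[r,2r)$ form an $r$-atom. The matrix is thus a sum of at most $1+\log_2d$ atoms, and (5) follows by bilinearity. ∎
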